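# Ratio and difference of $l_1$ and $l_2$ norms and a three-quarter law for sparsity in coherent Fourier dictionaries

Claude

*Autonomous unpublished manuscript*

When a dictionary is coherent, minimizing the ratio or the difference of $l_1$ and $l_2$ norms may miss the sparsest solution. In this paper, we ask by how many nonzero entries it can miss. We find the exact answer for nonnegative solutions in the low-pass Fourier dictionary with $m$ rows and freely placed columns. A sparsest solution has at most $(m+1)/2$ nonzero entries, while the known bound for the minimizers is $m$. We prove that every local minimizer has at most $\lfloor(3m-1)/4\rfloor$ nonzero entries, and that the global minimizers have exactly this many on an open set of data. The worst-case loss of sparsity is therefore the factor $3/2$. The same law holds for the logarithmic and transformed $l_1$ penalties. For almost all data, the bound also holds for global minimizers of the penalized least squares model on every sufficiently fine grid, and it remains sharp there.

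**AMS subject classifications:** 94A12, 90C26, 42A70.

**Keywords and phrases:** $l_1$ and $l_2$ norms, coherent dictionary, trigonometric moments, sharp sparsity bound.

## 1. Introduction

The ratio $\|x\|_1/\|x\|_2$ and the difference $\|x\|_1-\|x\|_2$ are nonconvex sparsity penalties suited to dictionaries that are too coherent for the $l_1$ norm. Yin, Esser and Xin [17] studied them on the set $\{x\ge0: Ax=b\}$. They showed that a minimizer is *locally sparse*, meaning that its support contains the support of no other feasible vector. They also gave conditions on the locally sparse solutions under which the minimizer is the sparsest one. Later recovery theorems [13, 16, 18] assume null space or restricted isometry properties. Without such assumptions, the available guarantee is

$$\|x\|_0\le m, \tag{1.1}$$

where $m$ is the number of rows of $A$. This follows from local sparsity. The same bound is known for the difference penalty on signed vectors [18], for $l_p$ penalties [4], and for concave penalties in continuous dictionaries [12]. It is also the count in convex representer theorems [2].

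We ask how far from the sparsest solution the minimizers can actually be. We consider the dictionary with columns

$$a(t)=(1,\cos t,\sin t,\dots,\cos ft,\sin ft)^T\in\mathbb R^m,\qquad t\in\mathbb T=\mathbb R/2\pi\mathbb Z, \tag{1.2}$$

where $f\ge1$ and $m=2f+1$. It is the fully coherent limit of the oversampled Fourier dictionaries used in super-resolution [10]. Its first row makes the $l_1$ norm constant on the feasible set. This is the degeneracy illustrated in [17, Figure 1], see also [9].

By a theorem of Carathéodory, the sparsest solution has at most $(m+1)/2$ nonzero entries. So (1.1) leaves a gap of a factor of two, as noted for convex representer theorems in [5]. We show that the worst case for the ratio and the difference lies halfway, at

$$N_f:=\Big\lfloor\frac{3f+1}{2}\Big\rfloor=\Big\lfloor\frac{3m-1}{4}\Big\rfloor. \tag{1.3}$$

The closest earlier arguments come from quadrature. In [14, 15], objectives that depend on the node positions select Gaussian quadrature, and the nodes are counted through the zeros of a dual polynomial. We borrow this zero counting. Our penalties see only the weights, however, and their first order conditions allow every critical point of the dual polynomial to be a node. The improvement to (1.3) comes from the second order condition in weights and positions together.

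Section 2 fixes notation and gives examples. In section 3, we prove the upper bound $N_f$ for a class of concave penalties that covers the ratio, the difference and $l_p$. We then show that it is attained for every $f$ by each penalty in the class that is smooth at zero. We also show that the extra entries need not be negligible, even for equally spaced spikes on a flat background. In section 4, we carry the law over to the penalized least squares model of [17] on finite grids. Section 5 discusses what remains open.

## 2. Examples of basis pursuit in the Fourier dictionary

A *vector* is a finite sum $x=\sum_{i=1}^N w_i\delta_{t_i}$ of *atoms* with weights $w_i>0$ and distinct positions $t_i\in\mathbb T$. We write

$$\|x\|_0=N,\qquad \|x\|_1=\sum_i w_i,\qquad \|x\|_2^2=\sum_i w_i^2,\qquad Ax=\sum_i w_i\,a(t_i),$$

and $\int q\,dx=\sum_i w_iq(t_i)$. Let $\mathcal C$ be the convex cone of all $Ax$. For $b\in\mathcal C\setminus\{0\}$, let $\mathcal F=\{x:Ax=b\}$ and $s=\min_{x\in\mathcal F}\|x\|_0$. The problems of [17] are

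$$P_r:\ \min_{x\in\mathcal F}\frac{\|x\|_1}{\|x\|_2},\qquad\qquad P_d:\ \min_{x\in\mathcal F}\ \|x\|_1-\|x\|_2 .$$

Since $\|x\|_1=b_1$ on $\mathcal F$, both amount to maximizing $\|x\|_2$.

Let $V$ be the space of real trigonometric polynomials of degree at most $f$. Then $Ax=Ay$ if and only if $\int q\,dx=\int q\,dy$ for all $q\in V$. We use three classical facts [3, 8].

- **(Z)** A nonzero $q\in V$ has at most $2f$ zeros, counted with multiplicity.
- **(H)** If $2K+L\le m$, some $q\in V$ has any prescribed values and first derivatives at $K$ given points, and any prescribed values at $L$ other points.
- **(C)** If $b$ is on the boundary of $\mathcal C$, then $s\le f$ and $\mathcal F$ is a single vector. If $b$ is in the interior of $\mathcal C$, then $s=f+1$.

By (Z), the Jacobian of the map $(w,t)\mapsto\sum_i w_ia(t_i)$ has rank $m$ at every vector with $N\ge f+1$ atoms. Indeed, a linear relation among its rows is a polynomial in $V$ with $N$ double zeros.

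**Example 1:** Let $b=e_1=(1,0,\dots,0)^T$, the data of a flat background. For each $N\ge f+1$, the vector with $N$ equally spaced atoms of weight $1/N$ is feasible. By (H), it is locally sparse if $N\le m$. Thus locally sparse solutions come in every size from $s$ to $2s-1$.

The two penalties select the smallest size. Integrating a Fejér kernel of degree $f$ centered at an atom shows that every weight of a feasible vector is at most $1/(f+1)$. Hence $\|x\|_2^2\le1/(f+1)$, with equality only if $\|x\|_0=f+1$.

**Example 2:** The uniformity of a vector is its smallest weight divided by its largest. The recovery condition of [17, Theorem 3.2] puts a positive lower bound, depending on $s$ and $\|x\|_0$, on the uniformity of the competing locally sparse solutions.

Let $b$ be interior to $\mathcal C$, and add an atom of tiny weight to a sparsest solution. Since the Jacobian has rank $m$, a small change of the other atoms restores feasibility. The result has $f+2\le m$ atoms, so it is locally sparse, and its uniformity is arbitrarily small. In this dictionary, that condition therefore fails whenever $\mathcal F$ has more than one element.

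**Example 3:** Let $f=2K$ and $\tau_i=2\pi i/K$. Consider $K$ unit spikes on a flat background of relative mass $\epsilon>0$:

$$b=\sum_{i=1}^K a(\tau_i)+\epsilon K e_1 . \tag{2.4}$$

A feasible vector with $3K$ atoms is

$$x^c=\sum_{i=1}^K\delta_{\tau_i}+\frac{\epsilon}{3}\sum_{l=1}^{3K}\delta_{2\pi l/(3K)}, \tag{2.5}$$

while $s=2K+1$ by (C). The nonnegative polynomial $p=(1-\frac43\sin^2\frac{Kt}{2})^2\in V$ equals $1$ at the spikes and vanishes at the other $2K$ atoms of $x^c$. Integrating $p$ shows that no feasible vector puts more total weight on the spikes than $x^c$ does. For small $\epsilon$, the spikes dominate the $l_2$ norm. This suggests that the penalties will accept $K-1$ extra atoms in exchange for heavier spikes, which we confirm in section 3.3.

## 3. Sharp sparsity theory

In this section, we treat the ratio and the difference as members of a larger class of penalties.

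**Definition 3.1.** *A continuous function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ is **admissible** if it is $C^2$ on $(0,\infty)$ with $\phi''<0$ there. It is **regular** if it is admissible and $C^2$ on $[0,\infty)$.*

The associated problem is

$$P_\phi:\quad \min_{x\in\mathcal F}\ \sum_i\phi(w_i).$$

Both $P_r$ and $P_d$ are equivalent to $P_\phi$ with the regular function $\phi(w)=-w^2$. The logarithmic penalty $\log(1+cw)$ and the transformed $l_1$ penalty $(1+c)w/(c+w)$, with $c>0$, are also regular. The entropy and the concave powers defining the $l_p$ quasi-norms are admissible.

We put $\psi=-\phi$ and $J(x)=\sum_i\psi(w_i)$, so that $P_\phi$ maximizes $J$. A *solution* always means a global minimizer. A *local minimizer* is a feasible vector that cannot be improved by a small feasible change of its weights and positions.

**Lemma 3.1.** *Let $\phi$ be admissible.*

*(a) A maximizer of $J$ among the feasible vectors supported in a given finite set has at most $m$ atoms.*

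*(b) Every sequence of vectors with at most $m$ atoms and bounded $l_1$ norm has a subsequence $x^k=\sum_{j=1}^Nw_j^k\delta_{t_j^k}$ with $N$ fixed, $w_j^k\to w_j\ge0$ and $t_j^k\to t_j$. The limit $x=\sum_jw_j\delta_{t_j}$ satisfies*

$$Ax=\lim Ax^k,\qquad \|x\|_0\le N,\qquad J(x)\ge\lim J(x^k).$$

*Equality holds in the last relation if and only if the $t_j$ with $w_j>0$ are distinct.*

*(c) $P_\phi$ has a solution.*

*Proof.* The vectors in (a) form a compact polytope on which $J$ is strictly convex. So a maximizer is a vertex, and its columns are linearly independent. This is the argument of [17, Theorem 3.1].

The subsequence in (b) exists by compactness. Strict convexity and $\psi(0)=0$ give $\psi(u+v)>\psi(u)+\psi(v)$ for $u,v>0$. So merging atoms strictly increases $J$, which proves the assertions about $J$.

For (c), use (a) to choose a maximizing sequence with at most $m$ atoms, and apply (b). $\square$

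Convergence of vectors will be understood in the sense of (b).

### 3.1. Upper bound on the number of atoms

**Theorem 3.1.** *If $\phi$ is admissible, every local minimizer $x$ of $P_\phi$ satisfies $\|x\|_0\le N_f$. Consequently*

$$\|x\|_0\le\max\Big\{s,\ \frac32s-1\Big\}.$$

*In particular, these bounds hold for $P_r$ and $P_d$.*

The following lemma turns second order optimality into an interpolation property.

**Lemma 3.2.** *Let $x=\sum_{i=1}^Nw_i\delta_{t_i}$ be a local minimizer with $N\ge f+1$. There is $p\in V$ with*

$$p(t_i)=\psi'(w_i),\qquad p'(t_i)=0,\qquad i=1,\dots,N. \tag{3.6}$$

*Let $I=\{i:p''(t_i)\le0\}$. For each $k\in\{1,\dots,N\}$ there is $q_k\in V$ with*

$$q_k(t_k)=1,\qquad q_k(t_i)=0\ \ (i\ne k),\qquad q_k'(t_i)=0\ \ (i\in I).$$

*Proof.* The constraint Jacobian has full rank, so the usual first and second order necessary conditions hold [11, Theorems 12.1 and 12.5]. That is, for some $p\in V$ the Lagrangian $\sum_i\psi(w_i)-\sum_iw_ip(t_i)$ is stationary, and its Hessian is negative semidefinite on the kernel of the Jacobian.

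Stationarity is (3.6). The mixed second derivatives are $-p'(t_i)=0$. Hence

$$\sum_i\psi''(w_i)\alpha_i^2-\sum_iw_i\,p''(t_i)\beta_i^2\le0 \tag{3.7}$$

whenever

$$\sum_i\alpha_i\,a(t_i)+\sum_iw_i\beta_i\,a'(t_i)=0. \tag{3.8}$$

Suppose (3.8) holds with $\beta$ supported in $I$. Then (3.7) and $\psi''>0$ force $\alpha=0$. Therefore $a(t_k)$ is not in the span of

$$\{a(t_i):i\neq k\}\cup\{a'(t_i):i\in I\}.$$

Choose $c\in\mathbb R^m$ orthogonal to this span with $\langle c,a(t_k)\rangle=1$, and let $q_k(t)=\langle c,a(t)\rangle$. $\square$

*Proof of Theorem 3.1.* Since $N_f\ge f+1$, we may assume $N=\|x\|_0\ge f+2$. If $I$ contained every index, then $q_1$ would have $2(N-1)>2f$ zeros, contrary to (Z). So we can choose $k\notin I$. The polynomial $q_k$ vanishes at $N-1$ points, and $|I|$ of these zeros are at least double. Thus

$$N+|I|\le 2f+1. \tag{3.9}$$

The $N-|I|$ positions with $i\notin I$ are strict local minima of $p$. Each of the $N-|I|$ open arcs between them contains a further zero of $p'$. Applying (Z) to $p'\ne0$ gives

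$$N-|I|\le f. \tag{3.10}$$

Adding (3.9) and (3.10), we get $2N\le3f+1$.

Finally, by (C), either $x$ is the only feasible vector and $\|x\|_0=s$, or $s=f+1$ and $N_f\le\frac32s-1$. $\square$

Since $N_1=2$ and $N_2=3$, every local minimizer is a sparsest solution when $f\le2$.

The proof also applies on an open interval to the dictionaries $(1,t,\dots,t^{m-1})^T$ and $(1,e^{-\lambda_2t},\dots,e^{-\lambda_mt})^T$, with distinct $\lambda_j>0$ and $m\ge3$. There a nonconstant combination of the rows has at most $m-1$ zeros and at most $(m-1)/2$ strict local minima. So local minimizers again have at most $(3m-1)/4$ atoms.

### 3.2. Sharpness of the bound

The next theorem shows that global minimization cannot improve the bound, and neither can a different regular penalty.

**Theorem 3.2.** *Let $\phi$ be regular and $f\ge1$. There is a nonempty open set of data $b$ for which $s=f+1$ and every solution of $P_\phi$ has exactly $N_f$ atoms. Hence the supremum of $\|x\|_0/s$ over all $f$, all data and all solutions $x$ is $3/2$.*

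*Proof.* Since $\|x\|_1$ is fixed on $\mathcal F$, we may add a linear function to $\psi$ and rescale it so that $\psi'(0)=0$ and $\psi'(1)=1$. Then $\psi$ is nonnegative and increasing, and $\psi(w)=O(w^2)$ near zero.

Let $K=\lfloor(f+1)/2\rfloor$. Then $K\le f$, $K+f=N_f$ and $2K+f\le m$. The polynomial $p(t)=\cos^2(ft/2)\in V$ attains its maximum $1$ at $\tau_i=2\pi i/f$, $1\le i\le K$. Its zeros are $z_j=(2j-1)\pi/f$, $1\le j\le f$. Put

$$x^\epsilon=\sum_{i=1}^K\delta_{\tau_i}+\epsilon\sum_{j=1}^f\delta_{z_j},\qquad b^\epsilon=Ax^\epsilon .$$

We claim that for small $\epsilon>0$, every solution with data $b^\epsilon$ has at least $K+f$ atoms.

Otherwise there is a convergent sequence of solutions $y^\epsilon$, $\epsilon\to0$, with fewer atoms. Its limit is feasible for $b^0$, so it equals $x^0$ by (C). Also $J(y^\epsilon)\ge J(x^\epsilon)\ge J(x^0)$. The equality case of Lemma 3.1(b) then gives

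$$y^\epsilon=\sum_{i=1}^Kw_i\delta_{t_i}+\eta,$$

where $\eta$ consists of the remaining atoms, and

$$D:=\sum_i\big(|w_i-1|+|t_i-\tau_i|\big)\to0,\qquad \nu:=\|\eta\|_1\to0 .$$

For each fixed $q\in V$, Taylor expansion of $\int q\,dy^\epsilon=\int q\,dx^\epsilon$ yields

$$\sum_i\big[(w_i-1)q(\tau_i)+(t_i-\tau_i)q'(\tau_i)\big]+\int q\,d\eta=\epsilon\sum_jq(z_j)+O(D^2). \tag{3.11}$$

We use four choices of $q$.

First, by (H), we can isolate any one of the differences $w_i-1$ and $t_i-\tau_i$. This gives $D=O(\epsilon+\nu+D^2)$, hence $D=O(\epsilon+\nu)$.

Second, $q=p$ gives $\sum_i(w_i-1)+\int p\,d\eta=O(D^2)$. By optimality,

$$0\le J(y^\epsilon)-J(x^0)=\sum_i(w_i-1)+O(D^2+\nu^2).$$

Therefore $\int p\,d\eta=O((\epsilon+\nu)^2)$.

Third, $q=\Pi:=\prod_i(1-\cos(t-\tau_i))$ gives $\int\Pi\,d\eta=O(\epsilon+D^2)$. The function $p+\Pi$ is strictly positive on $\mathbb T$, so $\nu=O(\epsilon+(\epsilon+\nu)^2)$. Since $\nu\to0$, we conclude that

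$$\nu=O(\epsilon),\qquad D=O(\epsilon),\qquad\int p\,d\eta=O(\epsilon^2). \tag{3.12}$$

Fourth, (H) provides $q_j\in V$ that vanishes to second order at all $\tau_i$, equals $1$ at $z_j$, and vanishes at the other $z_l$. For this choice, (3.11) reads

$$\int q_j\,d\eta=\epsilon+O(\epsilon^2).$$

Fix disjoint open arcs $U_j\ni z_j$. Outside $U_j$, the function $|q_j|$ is bounded by a constant times $\sqrt p=|\cos(ft/2)|$. By the Cauchy–Schwarz inequality and (3.12), the part of the integral outside $U_j$ is $O(\epsilon^{3/2})$. So for small $\epsilon$, $\eta$ has an atom in every $U_j$, and $\|y^\epsilon\|_0\ge K+f$. This contradiction proves the claim.

Now fix such an $\epsilon$, let $b=b^\epsilon$, and let $y$ be a solution for $b$. By (C), $b$ is interior to $\mathcal C$. Let $b^k\to b$, with solutions $y^k$. For $\theta_k=\|b^k-b\|^{1/2}$ and large $k$, we have $b^k-(1-\theta_k)b\in\mathcal C$. Hence $(1-\theta_k)y$ can be made feasible for $b^k$ by adding a nonnegative vector, and

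$$J(y^k)\ge J((1-\theta_k)y)\to J(y).$$

By Lemma 3.1(b), every subsequential limit of $y^k$ is a solution for $b$. Thus $\|y^k\|_0\ge N_f$ for large $k$. The lower bound therefore holds in a neighborhood of $b$, and Theorem 3.1 gives equality. $\square$

### 3.3. Spikes on a flat background

In the proof above, $\epsilon$ depends on $f$. We now show that the factor $3/2$ is approached at background levels that do not depend on the dimension, with atoms comparable in weight to the background per spike.

**Theorem 3.3.** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $K\ge1$, $f=2K$ and $0<\epsilon\le\epsilon_0$, and let $b$ be given by (2.4), so that $s=2K+1$. Then every solution of $P_r$ or $P_d$ has at least $(3-C\epsilon)K$ atoms of weight at least $\epsilon/6$.*

In this subsection $C$ denotes absolute constants, and $\epsilon_0$ is taken sufficiently small. As in Example 3, $\tau_i=2\pi i/K$. On the cell $\Gamma_i=[\tau_i-\pi/K,\tau_i+\pi/K)$ we use the coordinate $u=K(t-\tau_i)/2\in[-\pi/2,\pi/2)$. Let

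$$\sigma=\sin^2(Kt/2)=\sin^2u,\qquad p=(1-\tfrac43\sigma)^2 .$$

Then $0\le p\le1$, $1-p\le3\sigma$ and $\sigma\le u^2\le C\sigma$. We begin with estimates that use only feasibility.

**Lemma 3.3.** *For every $x\in\mathcal F$ and every $i$, the mass $M_i=x(\Gamma_i)$ and the moments of the cell satisfy*

$$\int_{\Gamma_i}\sigma\,dx\le C\epsilon,\qquad|M_i-1|\le C\epsilon,\qquad\Big|\int_{\Gamma_i}u\,dx\Big|\le C\epsilon .$$

*Proof.* The Fejér kernels

$$H_i(t)=\frac{\sigma(t)}{K^2\sin^2((t-\tau_i)/2)}$$

have degree $K-1$ and mean $1/K$. They satisfy $H_i(\tau_j)=\delta_{ij}$ and $\sum_iH_i=1$. We have $H_i\ge4/\pi^2$ on $\Gamma_i$. On $\Gamma_j$ with $j\ne i$, we have $H_i\le\sigma/d^2$, where $d$ is the cyclic distance from $i$ to $j$. It follows that $0\le 1-H_i\le C\sigma$ on $\Gamma_i$.

By (2.4),

$$\int\sigma H_i\,dx=\frac\epsilon2,\qquad\int H_i\,dx=1+\epsilon,\qquad\int\sin(Kt)H_i\,dx=0 .$$

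The first identity gives the first estimate. In the other two, replace the integrands by $1$ and $2u$ on $\Gamma_i$, respectively, and by zero elsewhere. The error is at most $C\sigma$ on $\Gamma_i$ and at most $\sigma/d^2$ on $\Gamma_j$. By the first estimate, its integral is at most $C\epsilon$. $\square$

Optimality forces the mass to lie near the atoms of $x^c$, which are the zeros of $\sigma\sqrt p$.

**Lemma 3.4.** *Let $x$ solve $P_r$, and let $\rho_i=\int_{\Gamma_i}\sigma\sqrt p\,dx$. Then $\sum_i\rho_i^2\le C\epsilon^3K$.*

*Proof.* Fix $i$. Choose a heaviest atom in $\Gamma_i$, with weight $w$ and coordinate $u_0$. Let $\eta_i$ consist of the other atoms in the cell, and put $\nu=M_i-w$ and $v_i=\int p\,d\eta_i$. By Lemma 3.3,

$$\nu-C\epsilon\le v_i\le\nu.$$

Let $J_i$ be the sum of the squared weights in the cell. We show that

$$wu_0^2\le C(\epsilon^2+\epsilon v_i),\qquad \Delta_i:=J_i+1-2\int_{\Gamma_i}p\,dx\le C\epsilon^2-\frac{v_i}2 . \tag{3.13}$$

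Suppose $\nu\ge1/4$. Then $v_i\ge1/8$ and $wu_0^2\le C\epsilon$, which gives the first inequality. Moreover $J_i\le wM_i=M_i^2-\nu M_i$ and $\int_{\Gamma_i}p\,dx\ge M_i-C\epsilon$. Hence

$$\Delta_i\le(M_i-1)^2-\nu M_i+C\epsilon\le-\nu/2\le-v_i/2 .$$

Suppose $\nu<1/4$, so that $w\ge1/2$. By Lemma 3.3 and the Cauchy–Schwarz inequality,

$$w|u_0|\le C\epsilon+\int|u|\,d\eta_i\le C\epsilon+C\sqrt{\nu\epsilon}.$$

This gives the first inequality. Next, $J_i\le w^2+\nu^2$, and both $|1-w|$ and $\nu$ are at most $v_i+C\epsilon$. Since $v_i<1/4$,

$$\Delta_i\le(1-w)^2+\nu^2+6wu_0^2-2v_i\le C\epsilon^2+(4v_i+C\epsilon-2)v_i\le C\epsilon^2-v_i/2 .$$

This proves (3.13).

Comparing $x$ with the feasible vector (2.5), we find

$$\sum_i\Delta_i=\|x\|_2^2+K-2\int p\,dx\ \ge\ \|x^c\|_2^2+K-2\int p\,dx^c=\frac{\epsilon^2K}{3}\ge0 .$$

Thus $\sum_iv_i\le C\epsilon^2K$. Finally,

$$\rho_i\le wu_0^2+\Big(v_i\int\sigma^2d\eta_i\Big)^{1/2}\le C\big(\epsilon^2+\epsilon v_i+\sqrt{\epsilon v_i}\big).$$

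As $v_i\le2$, we get $\rho_i^2\le C(\epsilon^4+\epsilon v_i)$. Summing over $i$ completes the proof. $\square$

*Proof of Theorem 3.3.* Split each cell into three equal half-open arcs. The middle arc is centered at $\tau_i$. The outer arcs $B_z$ are centered at the zeros $z$ of $p$, where $u=\pm\pi/3$ and $\sigma=3/4$. Put $y_z=x(B_z)-\epsilon/3$.

Let $h$ be a complex trigonometric polynomial of degree at most $K$, and let $h_i^*=\sup_{\Gamma_i}(|h|+|h'|/K)$. Since $\sigma h$ has degree at most $f$,

$$\int\sigma h\,dx=\int\sigma h\,dx^c=\frac34\cdot\frac\epsilon3\sum_zh(z).$$

On $B_z\subset\Gamma_i$, we have $\sigma\ge1/4$, $|\sigma-\frac34|=\frac34\sqrt p$ and $K|t-z|\le C\sqrt p$. Therefore

$$\big|\sigma h-\tfrac34h(z)\big|\le C\sigma\sqrt p\,h_i^*\qquad\text{on }B_z.$$

On the middle arc, $\sqrt p\ge2/3$, so $|\sigma h|\le C\sigma\sqrt p\,h_i^*$. Integrating these bounds against $x$ gives

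$$\Big|\sum_zy_zh(z)\Big|\le C\sum_i\rho_ih_i^* . \tag{3.14}$$

As in Gallagher's proof of the large sieve [7], we use the elementary inequality

$$\sup_{\Gamma_i}|g|^2\le C\int_{\Gamma_i}\big(K|g|^2+K^{-1}|g'|^2\big)\,dt$$

for $g=h$ and $g=h'/K$. Let $\|\cdot\|$ denote the $L^2$ norm for the measure $dt/2\pi$. Since $\|h'\|\le K\|h\|$ and $\|h''\|\le K^2\|h\|$, we obtain

$$\sum_i(h_i^*)^2\le CK\|h\|^2 . \tag{3.15}$$

We now choose $h$ with $h(z)=y_z$ for all $z$. With $\omega=e^{2\pi\mathrm i/3}$, the zeros of $p$ form two equally spaced $K$-point sets $Z_\pm=\{t:e^{\mathrm iKt}=\omega^{\pm1}\}$. Take

$$h=(1-\bar\omega e^{-\mathrm iKt})\,g_++(1-\omega e^{-\mathrm iKt})\,g_-,\qquad g_\pm\in\operatorname{span}\{e^{\mathrm ikt}:0\le k<K\}.$$

The factor multiplying $g_\pm$ vanishes on $Z_\mp$ and has modulus $\sqrt3$ on $Z_\pm$. Discrete Fourier inversion therefore provides the required $g_\pm$, with $K\|g_\pm\|^2=\frac13\sum_{z\in Z_\pm}y_z^2$. So $K\|h\|^2\le C\sum_zy_z^2$. Now (3.14), (3.15), the Cauchy–Schwarz inequality and Lemma 3.4 give

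$$\sum_zy_z^2\le C\sum_i\rho_i^2\le C\epsilon^3K .$$

Hence at most $C\epsilon K$ outer arcs have mass below $\epsilon/6$. Every middle arc has mass at least $1/2$, by Lemma 3.3. So at least $(3-C\epsilon)K$ arcs have mass at least $\epsilon/6$. By Theorem 3.1, $x$ has at most $3K$ atoms, so at most $C\epsilon K$ of these arcs contain more than one atom. Each of the others contains a single atom, of weight at least $\epsilon/6$. $\square$

## 4. The penalized model on finite grids

In this section, we return to finite dictionaries. Fix $f\ge1$ and $\gamma,r>0$, and let $R$ be the ratio or the difference. The model used for computation in [17] is

$$Q_n:\quad\min_{x\in X_n}E(x):=\frac12\|Ax-b\|^2+\gamma R(x). \tag{4.16}$$

Here $b\in\mathbb R^m$ is arbitrary, and $X_n$ is the set of nonnegative vectors supported on the grid $\{2\pi j/n\}$ with $\|x\|_1\ge r$. Solutions exist because $E$ is continuous and coercive on $X_n$. We write $Q_\infty$ and $X_\infty$ when the positions are unrestricted.

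For comparison, consider nonnegative least squares with the penalty $\gamma\|x\|_1$, where $\gamma\ge0$. Up to a constant, its objective is $\frac12\|Ax-(b-\gamma e_1)\|^2$. Suppose $b-\gamma e_1$ is interior to $\mathcal C$. Then it has an exact nonnegative representation on every sufficiently fine grid. To see this, enclose it in the interior of a simplex in $\mathcal C$, and round the positions of the vectors representing the vertices. For almost every such $b$, no $m-1$ grid columns have $b-\gamma e_1$ in their span. So all minimizers of these convex models have at least $m$ nonzero entries. The ratio and the difference save at least a quarter of this number.

**Theorem 4.1.** *(a) For almost every $b\in\mathbb R^m$, there is $n_0$ such that for $n\ge n_0$ every solution of $Q_n$ has at most $N_f$ nonzero entries.*

*(b) There is a nonempty open set of data for which, for all large $n$, every solution of $Q_n$ has at least $N_f$ nonzero entries.*

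We first pass to the limit of fine grids, in the spirit of the analysis of convex models in [6].

**Lemma 4.1.** *Let $n_k\to\infty$ and $b^k\to b$, and let $x^k$ solve $Q_{n_k}$ with data $b^k$. A subsequence converges to a solution $x$ of $Q_\infty$ with data $b$. Along it, the atoms with positive limiting weights have distinct limiting positions.*

*Proof.* Let $E_k$ be the objective with data $b^k$. Each $x^k$ maximizes the $l_2$ norm among grid vectors with the same image under $A$. By Lemma 3.1(a), it has at most $m$ atoms. Comparison with $r\delta_0$ bounds $Ax^k$, and hence $\|x^k\|_1$. Pass to a convergent subsequence, with limit $x\in X_\infty$.

For fixed $l_1$ norm, $R$ is strictly decreasing in the $l_2$ norm. So Lemma 3.1(b) gives $E(x)\le\lim E_k(x^k)$, with equality only if the limiting positions in question are distinct. On the other hand, rounding the positions of any $y\in X_\infty$ to the grids shows that $\lim E_k(x^k)\le E(y)$. Thus $x$ is a solution, and the choice $y=x$ gives equality. $\square$

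Grid solutions might still have extra atoms whose weights tend to zero. We rule these out with a multiplier polynomial.

Let $g_x(t)=\langle a(t),Ax-b\rangle$. The derivative of $E$ with respect to the weight at $t$ is

$$g_x(t)+\kappa(x)-c(x)\,x(\{t\}). \tag{4.17}$$

For the difference, $\kappa=\gamma$ and $c=\gamma/\|x\|_2$. For the ratio, $\kappa=\gamma/\|x\|_2$ and $c=\gamma\|x\|_1/\|x\|_2^3$.

Let $x=\sum_iw_i\delta_{t_i}$ solve $Q_\infty$. Transferring weight from an atom to any other point cannot decrease $E$. So (4.17) has a common value $\lambda$ at the atoms and is at least $\lambda$ elsewhere. If $\|x\|_1>r$, then $\lambda=0$. Moving an atom shows that $g_x'(t_i)=0$. Hence the polynomial

$$p=\frac{g_x+\kappa(x)-\lambda}{c(x)}\in V \tag{4.18}$$

satisfies

$$p\ge0,\qquad p(t_i)=w_i,\qquad p'(t_i)=0. \tag{4.19}$$

**Lemma 4.2.** *For almost every $b$, the polynomial (4.18) is strictly positive for every solution of $Q_\infty$.*

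*Proof.* We use standard facts on semialgebraic sets [1]. A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite. A semialgebraic subset of $\mathbb R^m$ has dimension less than $m$ exactly when its interior is empty, and it then has measure zero.

Let $\Sigma$ be the set of pairs $(p,x)$, with $p\in V$ and $x\ne0$, that satisfy (4.19) and $\min p=0$. Such a $p$ is not constant, so it has at most $2f$ critical points and occurs with only finitely many $x$. In the coordinates $(w_i,\cos t_i,\sin t_i)$, the set $\Sigma$ is a finite union of semialgebraic sets, one for each number of atoms. Since $\{p\in V:\min p=0\}$ has empty interior, $\dim\Sigma\le m-1$.

The set $\Sigma$ is invariant under multiplying $p$ and $x$ by the same positive number. So its slice $\Sigma_r=\Sigma\cap\{\|x\|_1=r\}$ has dimension at most $m-2$.

Equation (4.18) determines $b$ as a semialgebraic function of $(p,x,\lambda)$. If $p$ has a zero for some solution, then $b$ lies in the image of

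$$(\Sigma\times\{0\})\cup(\Sigma_r\times\mathbb R).$$

This image has dimension at most $m-1$. $\square$

*Proof of Theorem 4.1.* (a) Let $b$ be as in Lemma 4.2. Suppose there are solutions $x^k$ of $Q_{n_k}$, $n_k\to\infty$, with more than $N_f$ atoms. Pass to the subsequence of Lemma 4.1, with limit $x$. This limit solves $P_r$ with data $Ax$, so $\|x\|_0\le N_f$ by Theorem 3.1.

Atoms with positive limiting weights do not merge. Hence some limiting weight $w_j$ is zero. Since $\|x\|_1\ge r$, some other limiting weight $w_l$ is positive. By optimality on the grid, the derivative (4.17) at $x^k$ takes the same value at $t_j^k$ and $t_l^k$. In the limit,

$$g_x(t_j)=g_x(t_l)-c(x)w_l .$$

Thus $p(t_j)=p(t_l)-w_l=0$, contrary to Lemma 4.2.

(b) Take $b^*$ in the open set of Theorem 3.2 for $\phi(w)=-w^2$, with a solution $x^*$. For large $L$, let $y^L$ solve $Q_\infty$ with data $Lb^*$. Such a solution exists by Lemma 4.1, and it has at most $N_f$ atoms by Theorem 3.1. Comparison with $Lx^*$ gives

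$$\frac12\|Ay^L-Lb^*\|^2+\gamma R(y^L)\le\gamma R(Lx^*)=O(L).$$

So $A(y^L/L)\to b^*$, and $R(y^L/L)\le R(x^*)$ by homogeneity. By Lemma 3.1(b), every subsequential limit of $y^L/L$ solves $P_r$ with data $b^*$, and so has $N_f$ atoms.

We can therefore fix $L$ so large that every solution of $Q_\infty$ with data $Lb^*$ has $N_f$ atoms. By Lemma 4.1, every solution of $Q_n$ has at least $N_f$ atoms when $n$ is large and $b$ is close to $Lb^*$. $\square$

## 5. Discussion and conclusion

We determined how much sparsity the ratio and the difference of $l_1$ and $l_2$ norms can lose in the coherent Fourier dictionary. With no condition on separation or dynamic range, the loss is at most the factor $3/2$, and no regular penalty has a better worst case. The bound is the average of two counts. An atom that is not at a nondegenerate minimum of the multiplier polynomial uses up two of the $m$ equations, and at most $(m-1)/2$ atoms can be at such minima.

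Several questions remain. For $l_p$ penalties we proved only the upper bound, since the proof of Theorem 3.2 needs smoothness at zero. Theorem 4.1 concerns global minimizers, and its grid size depends on the data and is not explicit. Finally, the second order argument of Lemma 3.2 makes sense for positions in several dimensions, but the zero counts do not carry over, and we do not know the corresponding factor for images.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy, "Real Algebraic Geometry", Springer, 1998.

[2] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, On representer theorems and convex regularization, *SIAM J. Optimization*, 29(2), 1260–1281, 2019.

[3] C. Carathéodory, Über den Variabilitätsbereich der Fourier'schen Konstanten von positiven harmonischen Funktionen, *Rend. Circ. Mat. Palermo*, 32, 193–217, 1911.

[4] X. Chen, F. Xu, and Y. Ye, Lower bound theory of nonzero entries in solutions of $l_2$-$l_p$ minimization, *SIAM J. Sci. Comput.*, 32(5), 2832–2852, 2010.

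[5] V. Duval, An epigraphical approach to the representer theorem, arXiv:1912.13224.

[6] V. Duval and G. Peyré, Sparse spikes deconvolution on thin grids, arXiv:1503.08577.

[7] P. X. Gallagher, The large sieve, *Mathematika*, 14, 14–20, 1967.

[8] S. Karlin and W. Studden, "Tchebycheff Systems: With Applications in Analysis and Statistics", Interscience, 1966.

[9] P. Li, S. Rangapuram, and M. Slawski, Methods for sparse and low-rank recovery under simplex constraints, *Statistica Sinica*, 30(2), 557–577, 2020.

[10] Y. Lou, P. Yin, and J. Xin, Point source super-resolution via non-convex $L_1$ based methods, *J. Sci. Comput.*, 68, 1082–1100, 2016.

[11] J. Nocedal and S. Wright, "Numerical Optimization", 2nd edition, Springer, 2006.

[12] K. Pieper and A. Petrosyan, Nonconvex regularization for sparse neural networks, arXiv:2004.11515.

[13] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, A scale-invariant approach for sparse signal recovery, *SIAM J. Sci. Comput.*, 41(6), A3649–A3672, 2019.

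[14] C. Riener and M. Schweighofer, Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions, *J. Complexity*, 45, 22–54, 2018.

[15] E. Ryu and S. Boyd, Extensions of Gauss quadrature via linear programming, *Found. Comput. Math.*, 15, 953–971, 2015.

[16] Y. Xu, A. Narayan, H. Tran, and C. Webster, Analysis of the ratio of $l_1$ and $l_2$ norms in compressed sensing, *Appl. Comput. Harmon. Anal.*, 55, 486–511, 2021.

[17] P. Yin, E. Esser, and J. Xin, Ratio and difference of $l_1$ and $l_2$ norms and sparse representation with coherent dictionaries, *Communications in Information and Systems*, 14(2), 87–109, 2014.

[18] P. Yin, Y. Lou, Q. He, and J. Xin, Minimization of $l_{1-2}$ for compressed sensing, *SIAM J. Sci. Comput.*, 37(1), A536–A563, 2015.
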